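# The Exact Sample-Distortion Function of a Class of Sparse i.i.d. Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—An i.i.d. sequence whose entries are nonzero with probability $\rho$ can be recovered from slightly more than $\rho$ linear measurements per entry. For a class of priors, we determine the smallest mean-square error attainable with fewer measurements, over all nonadaptive sensing matrices and all decoders. We assume that the nonzero amplitudes have a density with Lipschitz logarithm and finite fourth moment, and that $\rho$ is below a positive constant that depends on this density. The optimal error at sampling ratio $\delta\le\rho$ is then exactly the fraction $1-\delta/\rho$ of the variance, and an optimal system must essentially recover or ignore each entry. The moment condition is nearly sharp: if the prior has finite variance and is $\ell_p$-compressible for some $p<4$, then the optimal error is strictly smaller at every $0<\delta<\rho$.**

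***Index Terms*—Compressed sensing, compressible prior, heavy-tail distribution, sample-distortion function, time sharing.**

## I. Introduction

Stochastic models are useful in compressed sensing to the extent that they predict how well a signal can be acquired. Amini, Unser, and Marvasti [1] call a prior $\ell_p$-compressible when a vanishing fraction of the entries of a long i.i.d. realization carries almost all of its $\ell_p$ energy. Their sparse priors are the compressible ones with an atom at zero. It is now known that $\ell_p$-compressibility is equivalent to an infinite $p$th moment [2], [3]. These notions describe an observer who sees the whole sequence and keeps its largest terms. A sensing matrix has to be chosen before the sequence is seen.

Suppose that each entry is zero with probability $1-\rho$ and is otherwise drawn from a density $f$. The threshold for almost lossless recovery is $\rho$ measurements per entry [4], [5], and it can be approached by efficient algorithms [6]. The behavior below this threshold is described by the following notion of Guo and Davies [7].

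*Definition 1:* The sample-distortion function of a prior is

$$D(\delta)=\inf\ \frac1n\,\mathbb E\|\mathbf x-h(\Phi\mathbf x)\|^2, \tag{1}$$

where $\mathbf x\in\mathbb R^n$ has i.i.d. entries. The infimum is over all $n$, all $m\le\delta n$, all $\Phi\in\mathbb R^{m\times n}$, and all Borel decoders $h$.

One scheme is always available. It recovers a fraction $\delta/\rho$ of the entries and leaves the others unmeasured. This is called time sharing, zeroing [7], or rate sharing [8], and its distortion decreases along a straight line. The question is whether some matrix does better, for instance by favoring the large entries or by estimating all entries coarsely.

The error of Gaussian random matrices is known exactly [9], [10], but this only bounds $D$ from above. Of the two lower bounds in [7], the first requires a prior without atoms. The second applies to Gaussian scale mixtures and reveals the variances to both encoder and decoder. It meets the time-sharing line when $f$ is Gaussian, and lies strictly below it otherwise. Other converse results concern support recovery [11], or hold up to constants for noisy measurements [12]. Gribonval, Cevher, and Davies [2] discovered that the fourth moment matters: when it is finite, least squares outperforms an oracle sparse decoder at low sampling ratios. Their theorem compares two decoders for Gaussian matrices. For Bernoulli sources and binary linear encoders, the optimality of time sharing is a problem of Ancheta and Massey that was recently solved by Wu [13]. To our knowledge, $D$ has not been determined on $(0,\rho)$ for any non-Gaussian density $f$.

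In this paper, we prove that time sharing is exactly optimal when $\ln f$ is Lipschitz, the tail of $f$ is $o(t^{-4}\ln t)$, and $\rho\le\rho_0(f)$. The lower bound holds in every dimension and has no error term. The constant $\rho_0(f)$ is positive, but the value that comes out of the proof is very small. Conversely, for finite-variance priors that are $\ell_p$-compressible for some $p<4$, time sharing is suboptimal at every $0<\delta<\rho$. Thus, within this class and away from the critical index 4, the degree of compressibility introduced in [1] decides whether lossy compressed sensing can improve on discarding entries.

## II. Achievable Distortions

### A. Definitions and Notations

Let $z$ have density $f$, mean $\mu$, and second moment $\sigma^2<\infty$. The sparse prior with parameters $(\rho,f)$ is the law of $x=bz$, where $b$ is an independent Bernoulli variable with mean $\rho\in(0,1)$. Its variance is

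$$v=\rho\sigma^2-\rho^2\mu^2 .$$

We write $\mathbb E[X;F]$ for $\mathbb E[X1_F]$.

*Definition 2:* The tail constant of $f$ is

$$\tau(f)=\limsup_{t\to\infty}\frac{t^4\,P(|z|>t)}{\ln t}. \tag{2}$$

If the prior is not $\ell_4$-compressible, then $\mathbb Ez^4<\infty$ and $\tau(f)=0$. If it is $\ell_p$-compressible for some $p<4$, then $\tau(f)=\infty$.

The function $D$ is nonincreasing and $D(0)=v$. It is convex, because schemes can be combined in block-diagonal form [7].

### B. Results

We first record a quantitative form of the known time-sharing bound.

*Lemma 1:* For $1\le m\le\rho n$, there are $\Phi$ and $h$ with

$$\mathbb E\|\mathbf x-h(\Phi\mathbf x)\|^2\le v\Big(n-\frac m\rho\Big)+\sigma^2\big(2\sqrt{m\ln m}+3\big).$$

In particular, $D(\delta)\le v(1-\delta/\rho)_+$.

*Proof:* Let $n'=\lfloor(m-2\sqrt{m\ln m})_+/\rho\rfloor$. Choose the first $n'$ columns so that any $m$ or fewer are linearly independent. Set the other columns to zero and estimate their entries by the mean.

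Let $S$ be the support of the first $n'$ entries. The decoder outputs a solution with fewer than $m$ nonzero entries if one exists, and zero otherwise. If $|S'|<m$ and $S\not\subset S'$, then $\Phi\mathbf x$ almost surely lies outside the span of the columns in $S'$. Hence, almost surely, the output is exact when $|S|<m$ and zero when $|S|\ge m$.

The total error is therefore $v(n-n')+\sigma^2\mathbb E[|S|;|S|\ge m]$. The Chernoff bound gives $P(|S|\ge m)\le m^{-2}$. Since $\mathbb E|S|^2\le2m^2$, the last expectation is at most $\sqrt2$. ∎

Heavy tails allow an improvement. We use a correlation detector of the kind familiar from heavy-hitter sketches [14].

*Theorem 1:* If $\sigma^2<\infty$ and $\tau(f)=\infty$, then, for every $\rho\in(0,1)$,

$$\lim_{\delta\to0}\frac{v-D(\delta)}{\delta}=\infty,\qquad D(\delta)<v\Big(1-\frac\delta\rho\Big)\quad\text{for all }0<\delta<\rho .$$

*Proof:* The decoder can subtract the mean, so we work with $\xi_j=x_j-\mathbb Ex_j$ and $y=\Phi\xi$. For large $t$, let $m=\lceil20\ln t\rceil$ and $n=\lfloor t^2/(64v)\rfloor$. Let the columns $a_j$ of $\Phi$ consist of independent random signs. Fix $i$ and put

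$$N=\sum_{j\ne i}\xi_ja_j,\qquad e=\frac{a_i^TN}{m},\qquad \zeta=\frac{a_i^Ty}{m}=\xi_i+e .$$

The vector $y^\perp=y-\zeta a_i=N-ea_i$ is known to the decoder, and $\|N\|^2=\|y^\perp\|^2+me^2$.

By Markov's inequality, the event $G=\{\|y^\perp\|^2\le4mnv\}$ has probability at least $3/4$. By Hoeffding's inequality, the event $F=\{me^2>\|N\|^2/2\}$ has probability at most $2e^{-m/4}\le2t^{-5}$. The pair of events is independent of $\xi_i$. On $G\setminus F$ we have $e^2\le4nv\le t^2/16$.

Set $h_i=(t/4)\operatorname{sign}\zeta$ if $G$ occurs and $|\zeta|>t/2$, and $h_i=0$ otherwise. Outside $F$, the gain $\xi_i^2-(\xi_i-h_i)^2$ is nonnegative, and it is at least $t^2/16$ when $G$ occurs and $|\xi_i|>t$. On $F$, it is at least $-t|\xi_i|/2-t^2/16$. Its expectation is thus at least $t^2P(|\xi_i|>t)/32-O(t^{-3})$.

Summing over $i$ and fixing a good realization of $\Phi$, we obtain

$$\frac{v-D(m/n)}{m/n}\ge \text{const}\cdot\frac{t^4P(|\xi_1|>t)}{\ln t}-o(1).$$

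The right side is unbounded. By convexity, $(v-D(\delta))/\delta$ is nonincreasing, which proves the first claim. Hence $D$ is strictly below the line for small $\delta$. Convexity and $D(\rho)=0$ extend this to $(0,\rho)$. ∎

## III. Lower Bounds for Arbitrary Matrices

### A. Definitions and Notations

A positive function is $M$-log-Lipschitz if its logarithm is $M$-Lipschitz. We also allow the zero function. An integrable $M$-log-Lipschitz function $\omega$ on $\mathbb R$ satisfies

$$\sup\omega\le\frac M2\int\omega,\qquad \int|\omega(t+s)-\omega(t)|\,dt\le\min(2,M|s|)\int\omega . \tag{3}$$

*Definition 3:* A density $f$ is regular if it has a finite second moment and is $K$-log-Lipschitz for some $K\ge1$.

No symmetry or unimodality is required. The score $\psi=-f'/f$ of a regular density satisfies $|\psi|\le K$, $\mathbb E\psi(z)=0$, and $\mathbb E\,z\psi(z)=1$. From now on, $c$ and $C$ denote positive constants that depend only on $f$.

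Once a vector $a\in\mathbb R^m$ is fixed, for functions $w$ on $\mathbb R^m$ and $g$ on $\mathbb R$ we write

$$w_t(y)=w(y-ta),\qquad g*w=\int g(t)\,w_t\,dt,\qquad \partial=a^T\nabla .$$

### B. Main Results

*Theorem 2:* Let $f$ be regular with $\tau(f)=0$. There is $\rho_0=\rho_0(f)>0$ with the following property. Let $x_1,\dots,x_n$ be independent, where $x_i$ has the sparse prior $(\rho_i,f)$ with $\rho_i\le\rho_0$, mean $\bar x_i$, and variance $v_i$. For every $\Phi\in\mathbb R^{m\times n}$ and every square-integrable estimate $\hat{\mathbf x}=h(\Phi\mathbf x)$,

$$\sum_{i=1}^n\rho_i\Big(1-\frac{\mathbb E(x_i-\hat x_i)^2}{v_i}\Big)+\frac1{4\sigma^2}\sum_{i=1}^n\mathbb E\min\big\{(\hat x_i-x_i)^2,(\hat x_i-\bar x_i)^2\big\}\le m. \tag{4}$$

The proof distributes the $m$ measurements among the entries in two ways. In the first, the decoder is told the support. An entry sensed with a large signal-to-interference ratio $\ell$ is then charged about $\rho(1-1/\ell)$, which is slightly too little. In the second, the decoder is told a set of twice the expected size, so it must still distinguish zeros from small amplitudes. This raises the charge to $\rho(1+c/\sqrt\ell)$, up to terms that we can control. A convex combination of the two charges is large enough for every entry.

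*Proof:* By density in $L^2$, we may assume that $h$ is bounded and continuous. It then suffices to prove (4) for $\hat{\mathbf x}=h(y)$, where

$$y=\Phi\mathbf x+\varepsilon g,$$

$g$ is an independent standard Gaussian vector, and $\varepsilon>0$ is arbitrary. We take $\rho_0\le1/2$, so that $\rho_i\sigma^2/2\le v_i\le\rho_i\sigma^2$.

*1) The first budget.* Let $a_j$ be the columns of $\Phi$, let $S$ be the support of $\mathbf x$, and let $S_i=S\setminus\{i\}$. Define

$$\ell_i=a_i^T\Big(\varepsilon^2I+\sum_{j\in S_i}a_ja_j^T\Big)^{-1}a_i,\qquad \tilde\ell_i=\frac{\ell_i}{1+\ell_i}.$$

With $B=\sum_{j\in S}a_ja_j^T$, the Sherman–Morrison formula gives $\sum_{i\in S}\tilde\ell_i=\operatorname{tr}B(\varepsilon^2I+B)^{-1}\le m$. This is a classical conservation law for linear multiuser receivers [15]. Since $\ell_i$ is independent of $x_i$, we get

$$\sum_i\rho_i\,\mathbb E\tilde\ell_i\le m. \tag{5}$$

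Fix $i$, put $a=a_i$, and let $w^S$ be the density of the interference $N=y-x_ia$ given $S_i$. We claim that

$$\int\frac{(w^S_t)^2}{w^S}\le\exp(K^2\ell_it^2)\qquad\text{for all }t. \tag{6}$$

Let $M$ be the matrix formed by the columns $a_j$, $j\in S_i$, and the block $\varepsilon I$. Then $N=MZ$, where $Z$ has independent entries that are either $f$-distributed or standard Gaussian. The vector $u=M^T(MM^T)^{-1}a$ satisfies $Mu=a$ and $\|u\|^2=\ell_i$, so $N+ta=M(Z+tu)$.

The ratio $f(z-s)/f(z)$ has mean one and lies in $[e^{-K|s|},e^{K|s|}]$. Its second moment is therefore at most $2\cosh(Ks)-1\le e^{K^2s^2}$. For a Gaussian entry, the second moment is $e^{s^2}$. Independence and data processing for the $\chi^2$ divergence yield (6).

The consequences of (6) are collected in a lemma, proved in Appendix A.

*Lemma 2:* Let $f$ be regular with $\tau(f)<\infty$. Let $N$ be independent of $z$ and $x$, with a positive density $w$ that satisfies (6) with parameter $\ell$. Put $\tilde\ell=\ell/(1+\ell)$.

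1) If $|\xi(t)|\le1+|t|$, then $\operatorname{Var}\mathbb E[\xi(z)\mid za+N]\le C\tilde\ell$.
2) We have $\int(\sqrt w-\sqrt{f*w})^2\le C\tilde\ell$. If $\ell\ge1$, then $\int\min(w,f*w)\ge c\,\ell^{-1/2}$.
3) For the sparse prior $(\rho,f)$, we have $\operatorname{Var}\mathbb E[x\mid xa+N]\le C\rho\tilde\ell/(1-\rho)$.
4) If $\tau(f)=0$, then for all $L,\eta>0$ there is $\rho_1=\rho_1(f,L,\eta)>0$ such that the variance in part 3 is at most $\eta\rho\tilde\ell$ whenever $\ell\le L$ and $\rho\le\rho_1$.

*2) The second budget.* Enlarge $S$ to a set $V$ by adding each $j\notin S$ independently with probability $\rho_j/(1-\rho_j)$. Then $P(j\in V)=2\rho_j$. Given $V$, the entries in $V$ are independent, and each is zero or $f$-distributed with equal probabilities.

Let $\hat g=\mathbb E[g\mid y,V]$. Since $\mathbb E\,y^T\hat g=\mathbb E\,y^Tg=\varepsilon m$,

$$\sum_i\frac1\varepsilon\,\mathbb E\big[x_i\,a_i^T\hat g\big]=m-\mathbb E\|\hat g\|^2\le m .$$

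This is a count of degrees of freedom in the manner of Stein [16].

Let $w^{(i)}$ be the density of $y-x_ia_i$ given $V\setminus\{i\}$. When $i\in V$, the density of $y$ given $V$ is $(w^{(i)}+f*w^{(i)})/2$, and $-\hat g/\varepsilon$ is the gradient of its logarithm. When $i\notin V$, we have $x_i=0$. The last inequality therefore reads

$$\sum_i\rho_i\,\mathbb E\,d(w^{(i)})\le m,\qquad d(w)=-\int\big((tf)*w\big)\,\frac{\partial(w+f*w)}{w+f*w}, \tag{7}$$

where $a=a_i$ in the $i$th term and $tf$ denotes the function $tf(t)$.

*3) The charges of one entry.* Fix $i$ and drop it from the notation. For a level $L\ge1$ to be chosen, define

$$\alpha=P(\ell>L),\qquad \beta=\mathbb E[\tilde\ell;\ \ell\le L],\qquad \gamma=\mathbb E[\ell^{-1/2};\ \ell>L],$$

$$U=\mathbb E[(\hat x-x)^2;\ \ell>L]+\mathbb E[(\hat x-\bar x)^2;\ \ell\le L].$$

On $\{\ell>L\}$ we have $1-\tilde\ell\le(L\ell)^{-1/2}$. Hence

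$$\mathbb E\tilde\ell\ge\alpha+\beta-\gamma/\sqrt L. \tag{8}$$

The main estimate, proved in Appendix B, gives $\gamma$ the opposite sign.

*Lemma 3:* There are $c_1,C_1>0$, depending only on $f$, such that for every $L\ge1$,

$$\mathbb E\,d(w^{(i)})\ge\alpha+c_1\gamma-C_1\Big(\beta+\frac U\rho\Big). \tag{9}$$

Choose $\theta>0$ with $\theta(1+C_1)\le1/2$ and $\theta C_1\le1/(4\sigma^2)$. Then set

$$L=\max\{1,(\theta c_1)^{-2}\},\qquad \eta=\sigma^2/8,\qquad \rho_0=\min\{1/2,\ \rho_1(f,L,\eta)\}.$$

By (8) and (9),

$$\rho\Big[(1-\theta)\,\mathbb E\tilde\ell+\theta\,\mathbb E\,d(w^{(i)})\Big]\ge\rho\alpha+\frac{\rho\beta}2-\frac U{4\sigma^2}. \tag{10}$$

*4) The error of one entry.* Let $x^\circ=\mathbb E[x\mid y,S_i]$. Part 4 of Lemma 2 gives $\mathbb E[(x^\circ-\bar x)^2;\ell\le L]\le\eta\rho\beta$. Conditioning on $(y,S_i)$, we obtain

$$\mathbb E[(x-\bar x)(\hat x-\bar x);\ell\le L]\le\eta\rho\beta+\tfrac14\,\mathbb E[(\hat x-\bar x)^2;\ell\le L].$$

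Expand $(x-\hat x)^2$ about $\bar x$ on $\{\ell\le L\}$, and recall that $x$ is independent of $\ell$. This gives

$$\mathbb E(x-\hat x)^2\ge v(1-\alpha)-2\eta\rho\beta+U/2 .$$

Using $\rho\sigma^2/2\le v\le\rho\sigma^2$ and $\eta=\sigma^2/8$, we find

$$\rho\Big(1-\frac{\mathbb E(x-\hat x)^2}{v}\Big)+\frac U{4\sigma^2}\le\rho\alpha+\frac{\rho\beta}2-\frac U{4\sigma^2}.$$

By (10), (5), and (7), the right sides sum over $i$ to at most $m$. Finally, $U\ge\mathbb E\min\{(\hat x-x)^2,(\hat x-\bar x)^2\}$, and (4) follows. ∎

*Theorem 3:* Let $f$ be regular.

1) If $\tau(f)=0$ and $\rho\le\rho_0(f)$, then

$$D(\delta)=v\Big(1-\frac\delta\rho\Big)_+\qquad\text{for all }\delta\ge0. \tag{11}$$

Moreover, any sequence of schemes with $m/n\to\delta\le\rho$ whose distortion tends to $D(\delta)$ satisfies

$$\frac1n\sum_i\mathbb E\min\big\{(\hat x_i-x_i)^2,(\hat x_i-\bar x_i)^2\big\}\to0. \tag{12}$$

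2) For every $\rho\in(0,1)$, the ratio $(v-D(\delta))/\delta$ is bounded on $\delta>0$ if and only if $\tau(f)<\infty$.

*Proof:* Inequality (4) gives $\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2\ge v(n-m/\rho)$. Together with Lemma 1, this proves (11). Dividing (4) by $n$ gives (12).

For part 2, Theorem 1 covers $\tau(f)=\infty$. If $\tau(f)<\infty$, add noise as above and reveal $S_i$ when estimating $x_i$. Part 3 of Lemma 2 and (5) give $nv-\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2\le Cm/(1-\rho)$. ∎

In summary, for regular amplitude densities:

1) if the prior is not $\ell_4$-compressible and is sufficiently sparse, then no matrix and no decoder improve on time sharing; and
2) if the prior is $\ell_p$-compressible for some $p<4$, then time sharing can be improved at every sparsity and every $0<\delta<\rho$.

## IV. Discussion

### A. Examples

The densities in Table I are regular. Translates and finite mixtures of regular densities are regular as well. The logarithm in (2) allows us to decide the boundary case $q=4$, in which the fourth moment is infinite.

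TABLE I
OPTIMALITY OF TIME SHARING FOR SOME AMPLITUDE DENSITIES

| Density | $f(t)$, up to a constant | Optimal for small $\rho$ | Suboptimal for every $\rho$ |
|---|---|---|---|
| Laplace | $e^{-\lvert t\rvert}$ | yes | no |
| Logistic | $\cosh^{-2}(t/2)$ | yes | no |
| Student's $t$ | $(1+t^2)^{-(q+1)/2}$ | $q\ge4$ | $2<q<4$ |
| Generalized Pareto | $(1+\lvert t\rvert)^{-(q+1)}$ | $q\ge4$ | $2<q<4$ |

### B. The Critical Sparsity

Some restriction on $\rho$ is necessary. Let $f$ be regular with $\mu=0$ and $\tau(f)=0$. We show that there is $\rho_c\in(0,1)$ such that (11) holds if and only if $\rho\le\rho_c$.

Here (11) is equivalent to

$$\mathbb E\|\mathbf x\|^2-\mathbb E\|\mathbf x-h(\Phi\mathbf x)\|^2\le\sigma^2m \tag{13}$$

for all $\Phi$ and all bounded $h$. The left side is a polynomial in $\rho$, so the set of admissible $\rho$ is closed in $(0,1]$.

For $\rho'<\rho$, a $\rho'$-sparse vector is obtained by placing $\rho$-sparse entries on a random set of density $\rho'/\rho$. Conditioning on this set shows that (13) passes from $\rho$ to $\rho'$.

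Finally, (13) fails at $\rho=1$. Take $n=3$, measure $z_1-z_2$ and $z_2-z_3$, and let $\bar z$ be the sample mean. The supremum of the left side is $2\sigma^2+3\operatorname{Var}\mathbb E[\bar z\mid z_1-z_2,z_2-z_3]$. The Kagan–Linnik–Rao theorem [17] states that this conditional mean is constant only for Gaussian laws, and these are not regular. Hence $\rho_0\le\rho_c<1$.

### C. Signals With Several Bands

Suppose that band $j$ contains a fraction $p_j$ of the entries, with sparsity $\rho_j$ and amplitudes $s_jz$. Assume that there are finitely many bands, that all entries are independent, and that $f$ and the $\rho_j$ satisfy the hypotheses of Theorem 2. The scales $s_j$ can be absorbed into $\Phi$. Theorem 2, applied to the posterior mean, and Lemma 1 then give the optimal distortion

$$\min\Big\{\sum_jp_js_j^2v_j(1-r_j):\ 0\le r_j\le1,\ \sum_jp_j\rho_jr_j\le\delta\Big\}.$$

The optimal system recovers whole bands in decreasing order of $s_j^2v_j/\rho_j$, followed by part of one more band. Separate sampling of the bands was adopted for tractability in [7]. For the present priors it loses nothing asymptotically.

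### D. Size of the Gain for Heavy Tails

For regular $f$, the improvement in Theorem 1 is of lower order as $\rho\to0$. Indeed, for the sparse prior, inequality (14) in Appendix A needs only a finite variance. With $sT^2=\frac14\ln(1/\rho)$, it shows that the variance in part 3 of Lemma 2 is $o(\rho)$, uniformly in $\ell\le L$. By (5), $\rho\sum_iP(\ell_i>L)\le(1+1/L)m$. Hence

$$D(\delta)\ge v\big(1-(1+1/L)\delta/\rho\big)-o(\rho)$$

for every fixed $L$. The fourth-moment threshold therefore governs exact optimality of time sharing and the slope at $\delta=0$.

### E. Scope

By conditioning, (4) also holds for random matrices and additive measurement noise that are independent of $\mathbf x$. It does not cover adaptive measurements. Some regularity of the amplitudes is needed, since a single generic measurement determines a vector over a countable alphabet. We do not know whether the conclusion extends to discontinuous or compactly supported densities, and we have not determined $\rho_c$.

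## V. Conclusion

We determined the sample-distortion function of sufficiently sparse i.i.d. sequences whose amplitudes have a log-Lipschitz density and tails $o(t^{-4}\ln t)$. It is a straight line, and optimal systems essentially recover or ignore each entry. For finite-variance priors that are $\ell_p$-compressible for some $p<4$, the line can be improved at every rate between zero and the recovery threshold. The lower bound combines two conservation laws that correspond to different side information about the support.

## Appendix A
## Proof of Lemma 2

Put $s=K^2\ell$. The case $s=0$ is trivial.

*Part 2.* Hölder's inequality and (6) give $\int\sqrt{ww_t}\ge e^{-st^2/2}$. Hence $\int(\sqrt w-\sqrt{w_t})^2\le\min(2,st^2)$. Averaging over $t\sim f$ and using convexity proves the first bound.

If $st^2\le1$, then $\int\min(w,w_t)\ge1-\frac12\sqrt{e-1}>\frac13$. By concavity,

$$\int\min(w,f*w)\ge\frac13\int_{st^2\le1}f(t)\,dt\ge c\,\ell^{-1/2}\qquad(\ell\ge1).$$

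*Parts 1, 3, and 4.* We treat these together. For part 1, we may assume $s\le1$, and we put $\rho=1$, $x=z$, and $I=[-1,1]$. For parts 3 and 4, we put $\xi(t)=t$ and $I=\{0\}$.

Take $T>0$ with $I\subset[-T,T]$. Let $F=\{|x|\le T\}$ and $\xi_0=\mathbb E[\xi(x)\mid F]$, so that $|\xi_0|\le1+\mathbb E|z|$. Revealing whether $F$ occurs, and revealing $x$ when it does not, can only increase the variance $W$ that we have to bound. Therefore

$$W\le\int\frac{\big(\mathbb E[(\xi(x)-\xi_0)w_x;F]\big)^2}{\mathbb E[w_x;F]}+\mathbb E[(\xi(x)-\xi_0)^2;F^c].$$

On $F^c$ we have $|\xi(x)-\xi_0|\le4|x|$.

Let $x_0$ be an independent variable with the law of $x$ given $x\in I$. By Jensen's inequality, the reciprocal of the denominator is at most $\mathbb E[1/w_{x_0}]/P(x\in I)$. For each value of $x_0$, we may replace $w_x$ in the numerator by $w_x-w_{x_0}$, because $\mathbb E[\xi(x)-\xi_0;F]=0$. By (6),

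$$\int\frac{(w_x-w_{x_0})^2}{w_{x_0}}\le s(x-x_0)^2e^{s(x-x_0)^2}.$$

In parts 3 and 4, the atom $x=0$ contributes nothing after this replacement. Minkowski's inequality now yields

$$W\le\frac{C\rho^2s}{P(x\in I)}\Big(\mathbb E\big[(1+z^2)e^{sz^2};|z|\le T\big]\Big)^2+16\rho\,\mathbb E[z^2;|z|>T]. \tag{14}$$

Choose $T$ by

$$sT^2=\lambda:=1+\tfrac14\ln(1/\rho)+\tfrac12\ln(1+1/s).$$

In part 1 this gives $T\ge1$, as required. Since $\tau(f)<\infty$, the third moment of $z$ is finite. Splitting at $sz^2=1$, we bound the first expectation in (14) by

$$C+Ce^\lambda\min(1,\sqrt s)\le C\rho^{-1/4}.$$

Next, let $\Theta(t)=t^2\,\mathbb E[z^2;|z|>t]/\ln(2+t)$. Integration of the tail shows that $\Theta$ is bounded, and that $\Theta(t)\to0$ as $t\to\infty$ if $\tau(f)=0$. Since $T^2\le\lambda e^{2\lambda}\le e^{3\lambda}$ and $\lambda\ge1$, we have $\ln(2+T)\le2\lambda$. Thus $\mathbb E[z^2;|z|>T]\le2s\Theta(T)$, and

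$$W\le C\rho\ell\Big(\frac{\sqrt\rho}{P(x\in I)}+\Theta(T)\Big).$$

Together with the trivial bound $W\le C\rho$, this proves parts 1 and 3. If $\ell\le L$, then $\ell\le(1+L)\tilde\ell$ and $T^2\ge\ln(1/\rho)/(4K^2L)$. The bracket then tends to zero with $\rho$, uniformly in $\ell\le L$, which proves part 4. ∎

## Appendix B
## Proof of Lemma 3

We condition throughout on $V\setminus\{i\}$, and use $\alpha,\beta,\gamma$ for the conditional versions of these quantities. Split $w=w^{(i)}$ as

$$w=w^++w^-,\qquad w^+=\mathbb E[w^S;\ell>L],\qquad w^-=\mathbb E[w^S;\ell\le L].$$

Each part is positive everywhere or identically zero. Terms that involve a zero part are omitted. Put

$$p^\pm=f*w^\pm,\qquad p=p^++p^-,\qquad \pi=p^+/p,\qquad r=w/p .$$

Since $p^\pm(y+sa)=\int f(t+s)w_t^\pm(y)\,dt$, the functions $p^\pm$ and $p$ are $K$-log-Lipschitz along every line $s\mapsto y+sa$.

We work in an auxiliary experiment in which the $i$th entry is known to be nonzero. Thus $y=za+N$, with $z\sim f$ independent of $(S_i,N)$. We attach the label $+$ if $\ell>L$ and the label $-$ otherwise. Then $y$ has density $p$, and $\pi(y)$ is the posterior probability of $+$. Let

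$$R=\mathbb E[(h_i(y)-z)^2;+]+\mathbb E[(h_i(y)-\bar x)^2;-].$$

The average of $R$ over $V\setminus\{i\}$ is at most $U/\rho$. It therefore suffices to prove

$$d(w)\ge\alpha+c\gamma-C(R+\beta). \tag{15}$$

The functions $q^2/p$, $(\sqrt q-\sqrt p)^2$, and $-\min(q,p)$ are jointly convex and homogeneous of degree one. Averaging parts 1 and 2 of Lemma 2 thus gives

$$\int\frac{((\xi f)*w^-)^2}{p^-}\le C\beta,\qquad \int\big(\sqrt{w^-}-\sqrt{p^-}\big)^2\le C\beta,\qquad \int\min(w^+,p^+)\ge c\gamma . \tag{16}$$

The first bound holds whenever $\mathbb E\xi(z)=0$ and $|\xi(t)|\le C(1+|t|)$.

*1) Overlap of the labels.* Let $\Omega=\int\pi p^-=\int(1-\pi)p^+$. The function

$$\omega(t)=f(t)\int w^+(u)\big(1-\pi(u+ta)\big)\,du$$

is $3K$-log-Lipschitz and has integral $\Omega$. By (3), it is bounded by $3K\Omega/2$. A probability density bounded by $M$ has second moment at least $1/(12M^2)$ about any point. Hence

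$$\frac\Omega{27K^2}\le\mathbb E[(z-\bar x)^2(1-\pi);+]\le2\,\mathbb E[(z-h_i)^2;+]+2\,\mathbb E[\pi(1-\pi)(h_i-\bar x)^2]\le2R .$$

Also, $\int(1-\pi)w^+=\omega(0)/f(0)\le C\Omega$. By (16) with $\xi=|t|-\mathbb E|z|$ and the Cauchy–Schwarz inequality,

$$\mathbb E[|z|\pi;-]\le\Omega\,\mathbb E|z|+C\sqrt{\Omega\beta}.$$

Since $|\bar x|\le\mathbb E|z|$, these bounds yield

$$\Omega+\int(1-\pi)w^++\mathbb E[|z|(1-\pi);+]+\mathbb E[|z|\pi;-]\le C(R+\beta). \tag{17}$$

*2) Two posterior samples.* Given $y$, draw a second amplitude $z'$ and a second label jointly from the posterior, independently of the first pair. Let $E$ be the event that at least one label is $+$. Put

$$H(t)=\min(t^2,|t|),\qquad Q=\mathbb E[H(z'-z);E].$$

When both labels are $+$, use $(z'-z)^2\le2(z-h_i)^2+2(z'-h_i)^2$. When they differ, use $|z'-z|\le|z|+|z'|$ and (17). We obtain

$$Q\le C(R+\beta). \tag{18}$$

On $E$, the pair $(z,z'-z)$ has the subprobability density

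$$J(t,s)=f(t)f(t+s)\int\frac{w(u)w_s(u)-w^-(u)w^-_s(u)}{p(u+ta)}\,du .$$

For fixed $s$, this is $3K$-log-Lipschitz in $t$. By (3) and $|\psi|\le K$,

$$\Big|\int\big(\psi(t+s)-\psi(t)\big)J(t,s)\,dt\Big|\le K\min(2,3K|s|)\int J(t,s)\,dt .$$

Multiplying by $|s|$ and integrating, we get

$$\big|\mathbb E\big[(z'-z)(\psi(z')-\psi(z));E\big]\big|\le CQ. \tag{19}$$

The numerator in $J$ is at least $w\,w_s^+$. The first inequality of (3), used at $t=0$, gives

$$\int\big((Hf)*w^+\big)\,r\le\frac1{f(0)}\int H(s)J(0,s)\,ds\le CQ. \tag{20}$$

*3) Decomposition of $d(w)$.* Let $q=(tf)*w$ and $k=(tf)'=(1-t\psi)f$. Integration by parts in $t$ gives $\partial q=k*w$ and $\partial p=-p\,\mathbb E[\psi(z)\mid y]$. Integrating $\partial\big(q\ln(1+r)\big)$ over $\mathbb R^m$, we find

$$d(w)=d_1+d_2,\qquad d_1=\mathbb E\big[\mathbb E[z\mid y]\,\mathbb E[\psi(z)\mid y]\big],\qquad d_2=\int(k*w)\ln(1+r).$$

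This step is justified because $q\ln(1+r)$ and each term of its derivative are integrable. To see this, use the Cauchy–Schwarz inequality, the bound $\ln(1+r)\le\sqrt r$, and the finite Fisher information that results from the Gaussian noise.

*4) The term $d_1$.* Since $\mathbb E\,z\psi(z)=1$,

$$1-d_1=\tfrac12\,\mathbb E\big[(z'-z)(\psi(z')-\psi(z))\big].$$

The contribution of $E$ is bounded by (19). Let $\Gamma(y)$ be the covariance of $z$ and $\psi(z)$ given $y$ and the label $-$. The contribution of $E^c$ is $\int p^-\Gamma-\int\pi p^-\Gamma$. We have

$$\int p^-\Gamma=1-\alpha-\int\frac{\big(((t-\mu)f)*w^-\big)\big((\psi f)*w^-\big)}{p^-}\le1-\alpha+C\beta$$

by (16). Moreover, $\int\pi p^-|\Gamma|\le2K\,\mathbb E[|z|\pi;-]$. Using (17) and (18), we conclude that

$$d_1\ge\alpha-C(R+\beta). \tag{21}$$

*5) The part of $d_2$ with label $-$.* We have $\int k*w^-=0$ and $|\ln(1+r)-\ln2|\le|\sqrt r-1|$. By (16) with $\xi=1-t\psi$,

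$$\Big|\int(k*w^-)\ln(1+r)\Big|\le C\sqrt\beta\,\Big(\int p^-(\sqrt r-1)^2\Big)^{1/2}.$$

Now $r=(1-\pi)\,w^-/p^-+\pi\,w^+/p^+$, and $(\sqrt r-1)^2$ is convex in $r$. Therefore

$$p^-(\sqrt r-1)^2\le\big(\sqrt{w^-}-\sqrt{p^-}\big)^2+(1-\pi)w^++\pi p^- .$$

By (16) and (17), it follows that

$$\int(k*w^-)\ln(1+r)\ge-C(R+\beta). \tag{22}$$

*6) The part of $d_2$ with label $+$.* We have $k\ge(1-K|t|)f\ge(\frac12-K^2H)f$. We also have $\frac12\min(1,w^+/p)\le\ln(1+r)\le r$. Consequently,

$$\int(k*w^+)\ln(1+r)\ge\frac14\int\min(p^+,\pi w^+)-K^2\int\big((Hf)*w^+\big)\,r .$$

Since $\min(p^+,\pi w^+)\ge\min(p^+,w^+)-(1-\pi)w^+$, the bounds (16)–(18) and (20) give

$$\int(k*w^+)\ln(1+r)\ge c\gamma-C(R+\beta). \tag{23}$$

Adding (21), (22), and (23) proves (15). None of the constants depends on $\Phi$, $h$, $\varepsilon$, $L$, or the $\rho_j$. ∎
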